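# Summarizing the Dense Units of All Subspaces in Time Polynomial in the Summary Size: A Bicriteria Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based subspace clustering can produce exponentially many dense units, most of which describe nearly the same records. A *summary* with error ε is a set of units such that every dense unit is a projection of one of them, with a loss in selectivity of at most ε. Known methods that guarantee a small summary first enumerate the units to be summarized. We show that this enumeration can be avoided if a larger error is accepted. Suppose that a set of $m$ points in $d$ dimensions has a summary of $N$ units with error $\delta\ge 1/m$ at density threshold $\tau-\varepsilon\ge0$. We find a summary of $O(N\log(Nmd))$ units with error ε at threshold τ, deterministically and in time polynomial in $m$, $d$ and $N$. Here ε is $\min\{\delta^{1/3},\delta\log(Nmd)\}$ times a factor polynomial in $\log(1/\delta)$ and $\log\log(Nmd)$. The exponent of the running time is an absolute constant, independent of the threshold, the error and the dimensionality of the clusters. The result also holds for frequent itemsets and for boxes that do not follow a grid.

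**Keywords:** subspace clustering, redundancy, condensed representations, output-sensitive algorithms

## 1. Introduction

Subspace clustering looks for groups of records that are concentrated in some of their attributes. The CLIQUE algorithm of Agrawal et al. (2005) places a grid on the data, finds the dense grid units of each subspace, and joins adjacent units into clusters. It reaches a dense unit only after visiting all of its projections, so its cost is exponential in the dimensionality of the clusters. Its authors close by asking for a way to reach high dimensional dense units directly.

The same explosion affects the output. A cluster reappears in every projection, and a few stray records can turn it into exponentially many slightly different clusters. Removing this redundancy has been a central concern of later work (Assent et al., 2008; Moise and Sander, 2008; Müller et al., 2009).

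### 1.1. Desiderata for a non-redundant miner

***Completeness.*** Every dense unit of every subspace should be accounted for by a reported unit that has all of its constraints and nearly all of its points.

***Conciseness.*** The number of reported units should be close to the smallest number that can do this.

***Running time governed by the summary.*** If a short answer exists, it should be found quickly, however many redundant units there are.

The first two requirements can be met by listing all dense units and solving a set cover problem (Xin et al., 2005). The difficulty lies in the third. We then have to cover a family that we cannot afford to list, using representatives that we cannot afford to list either.

### 1.2. Contributions and layout of the paper

We give an algorithm that meets all three requirements in a bicriteria sense. Its running time and output size are measured against the best summary with a smaller error δ and a slightly lower threshold. To our knowledge, it is the first algorithm for this task whose time is polynomial in the size of such a summary on arbitrary data. It makes no distributional assumption and does not need to know that size.

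The algorithm grows representatives by adding constraints, and merges similar ones to keep its lists short. Each merge sacrifices some points, and these losses accumulate. The main step is a structure theorem that allows merges to be rare. It says that, if a small summary exists, then after a small set of points is put aside, the constraints of any given strength fall into few classes of nearly identical constraints. The proof is information-theoretic, and the classes can be computed without knowing the summary.

Section 2 states the problem and the theorem. Section 3 contains the algorithm and its proof. Section 4 draws consequences for clusters, boxes and itemsets, and Section 5 concludes.

## 2. Summaries of subspace clusters

A unit says little that is new if a unit of higher dimensionality holds nearly the same points. We make this the definition of redundancy.

### 2.1. Problem statement

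The input is a collection $V$ of $m$ points in $d$ dimensions, with each dimension divided into intervals. A *unit* selects a subspace and one interval in each dimension of that subspace. The whole space counts as a 0-dimensional unit. The *selectivity* $\operatorname{sel}(u)$ is the fraction of the points that lie in $u$, and $u$ is *τ-dense* if $\operatorname{sel}(u)>\tau$. A unit $u$ is a *projection* of $v$ if every interval selected by $u$ is selected by $v$. A *cluster* is a maximal connected set of dense units of one subspace.

***Summary.*** A family $\mathcal F$ of units is a *$(\tau,\varepsilon)$-summary* if every τ-dense unit $u$ is a projection of some $v\in\mathcal F$ with $\operatorname{sel}(v)\ge\operatorname{sel}(u)-\varepsilon$.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. The algorithm receives the data, a threshold $\tau<1$, a number $\delta\in[1/m,1]$ and an integer $N\ge1$. Put*

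$$\mu=\lceil\ln(3Nmd)\rceil,\qquad \lambda=\lceil\log_2(\mu/\delta)\rceil,\qquad \varepsilon=C\lambda^5\min\{\delta^{1/3},\,\delta\mu\},$$

*and suppose that $\varepsilon\le\tau$. In time polynomial in $m$, $d$ and $N$, the algorithm does one of two things:*

1. *It outputs a $(\tau,\varepsilon)$-summary consisting of $O(N\mu)$ units, all $(\tau-\varepsilon)$-dense.*
2. *It correctly reports that no $(\tau-\varepsilon,\delta)$-summary has at most $N$ units.*

***Example.*** Use two intervals per dimension, and let $p$ and $\bar p$ be opposite full-dimensional units. Take $d$ even, $d\le\delta m$, and $\tau m$ an integer between $d$ and $m-d$. Place $\tau m-d/2$ points in $p$. For each dimension, add one point that differs from $p$ in that dimension only. Place the remaining points in $\bar p$.

For $j\ge1$, a $j$-dimensional projection of $p$ holds $\tau m+d/2-j$ points. Hence there are $2^{\Omega(d)}$ maximal τ-dense units, all with different point sets. Yet $p$, $\bar p$ and the whole space form a summary with error δ at every threshold of at least δ.

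***Remarks.*** The value of $N$ need not be known. Either outcome in Theorem 1 is correct whenever it is produced, and ε is nondecreasing in $N$. We can therefore try $N=1,2,\dots$ and stop at the first summary.

The first term in the minimum makes the error almost independent of the size of the problem, since λ depends on $Nmd$ only doubly logarithmically. The second term is better when δ is very small.

***Related work.*** A unit is *closed* if it cannot be extended without losing a point. Closed dense units form a summary with error zero, and they can be listed in time polynomial in the input size and their number (Uno et al., 2004). Maximal dense units are the target of Bayardo (1998) and Gunopulos et al. (2003). Boros et al. (2003) proved that deciding whether a list of maximal frequent sets is complete is NP-hard. As the example shows, both families can be exponentially larger than a summary.

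Our definition is the additive-error form of the covering relation of Xin et al. (2005). Additive errors appear earlier in Pei et al. (2002). The greedy algorithm of Xin et al. has a logarithmic guarantee on size, but it starts from the frequent patterns. The faster algorithm of Liu et al. (2012) starts from the closed ones. Afrati et al. (2004) approximate a collection of frequent sets under a different objective. Free sets (Boulicaut et al., 2003) and strongly closed sets (Boley et al., 2009) are defined by local conditions, and their number is not compared with the smallest summary. The algorithm of Procopiuc et al. (2002) approximates a single best cluster. Kobayashi et al. (2020) study enumeration with relaxed constraints, where every solution of the original problem must still be listed.

Our last step is the set cover step of Xin et al., applied to a list of polynomial length. Lemma 2 uses standard inequalities for mutual information (Cover and Thomas, 2006). Its device of drawing a second sample from a posterior distribution is familiar from proofs of the spread lemma (Tao, 2020; Mossel et al., 2022).

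## 3. Algorithms

The method has four parts:

1. Classifying sets that exclude few additional points (Section 3.2).
2.	Compressing an explicit list of units (Section 3.3).
3. Growing a summary of polynomial size (Section 3.4).
4. Selecting a short summary from it (Section 3.5).

### 3.1. Working with excluded points

We describe a unit by the points outside it. For each dimension and each occupied interval of that dimension, call the set of points outside the interval a *generator*. There are at most $md\le e^\mu$ generators. A *union* is a union of generators, possibly empty.

The points outside a nonempty unit form a union. Conversely, let $R\ne V$ be a union. The intervals whose generators lie in $R$ all contain the points of $V\setminus R$, so at most one comes from each dimension. They form a unit $u(R)$ whose point set is $V\setminus R$. If the points outside a unit $u$ all lie in $R$, then $u$ is a projection of $u(R)$.

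Say that $R$ *covers $Y$ with slack $s$* if $Y\subseteq R$ and $|R\setminus Y|\le s$. Put

$$k=\delta m,\qquad b=(1-\tau+\varepsilon)m\le m.$$

A $(\tau-\varepsilon,\delta)$-summary with at most $N$ units gives the following.

> **(A)** There are at most $N$ subsets of $V$, called *containers*, such that every union $Y$ with $|Y|<b$ is covered with slack $k$ by a container $C(Y)$.

The algorithm never sees the containers. Its procedures may *fail*, and each lemma about a procedure is to be read with this convention: **the procedure does not fail if (A) holds, and when it does not fail, its output has the stated properties whether or not (A) holds.** Any failure leads to outcome 2 of Theorem 1.

All constants in $O(\cdot)$ are absolute and independent of $C$. We write

$$\operatorname{dist}_R(G,G')=|(G\triangle G')\setminus R|.$$

**Lemma 1** (Small sets). *Assume (A). Let $R\subseteq V$ and $\sigma\ge0$ satisfy $|R|+\mu\sigma<b$. Let $\mathcal G$ be a family of unions, each with at most σ points outside $R$. Then together they have at most $3(\mu\sigma+k)$ points outside $R$.*

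**Proof:** Let $W=\bigcup\mathcal G\setminus R$, which we may assume nonempty. For each $x\in W$ fix $G_x\in\mathcal G$ containing $x$. Choose $x_1,\dots,x_\mu\in W$ independently and uniformly, and let $Y=\bigcup_iG_{x_i}$. Then $|Y|<b$.

Some container $C_0$ equals $C(Y)$ with probability at least $1/N\ge e^{-\mu}$. When this happens, $C_0$ contains all the $x_i$. Hence $(|C_0\cap W|/|W|)^\mu\ge e^{-\mu}$, and $|W|\le e\,|C_0\setminus R|\le e(\mu\sigma+k)$. □

### 3.2. Classifying small sets

Lemma 1 lets us absorb all sets of size about $k/\mu$ at once. Larger sets cannot be absorbed so cheaply, but they come in few types.

Throughout this subsection, $R\subseteq V$, $\sigma>0$ and an integer $q\ge1$ satisfy

$$q\sigma\ge k,\qquad |R|+q\sigma<b. \tag{1}$$

We put $\ell=\lceil\log_2(2q^2\sigma/k)\rceil\ge1$.

***3.2.1. A coupling.*** A container for $q$ independent sets reveals little about any one of them. Nevertheless, the intersection of a few such containers nearly determines that set, apart from points that many sets share.

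**Lemma 2** (Coupling). *Assume (A) and (1). Let ω be a random variable with finitely many values, each determining a union $G=G(\omega)$ with $|G\setminus R|\le\sigma$. Let*

$$H=\{x\notin R:\ \Pr[x\in G]>1/(4q)\}.$$

*There is a joint distribution of two copies $\omega,\omega'$ such that, with $G'=G(\omega')$,*

$$I(\omega;\omega')\le\frac{4\ell\mu}{q},\qquad \mathbb E\operatorname{dist}_{R\cup H}(G,G')\le\frac{36k}{q}.$$

**Proof:** Take independent copies $\omega=\omega_1,\dots,\omega_q$. Let $Y=\bigcup_iG(\omega_i)$. By (1), $|Y|<b$, so $X=C(Y)$ is defined. By symmetry and independence,

$$q\,I(\omega;X)=\sum_iI(\omega_i;X)\le I(\omega_1,\dots,\omega_q;X)\le\ln N\le\mu.$$

Put $r=4\ell$. Given ω, draw $X_1,\dots,X_r$ independently from the conditional law of $X$. Given $X_1,\dots,X_r$, draw $\omega'$ from the conditional law of ω, independently of ω. Data processing and conditional independence give

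$$I(\omega;\omega')\le I(\omega;X_1,\dots,X_r)\le r\,I(\omega;X)\le4\ell\mu/q.$$

The pair $(\omega,\omega')$ is exchangeable, and both $G$ and $G'$ lie in $Q=X_1\cap\dots\cap X_r$.

We now bound the part of $Q$ outside $G$. Let $a(x)=\Pr[x\in X\setminus Y]$, and let $a(x\mid\omega)$ be the same probability conditioned on ω. We have $\sum_xa(x)\le k$. Thus $H'=\{x:a(x)>1/4\}$ has at most $4k$ points.

Let $f$ be the indicator of $x\in X\setminus Y$. The functions $\mathbb E[f\mid\omega_i]-\mathbb Ef$ are the projections of $f$ onto mutually orthogonal subspaces. Their variances are equal, and sum to at most $\operatorname{Var}f\le a(x)$. By Chebyshev's inequality,

$$\Pr[a(x\mid\omega)>1/2]\le16a(x)/q\qquad\text{for }x\notin H'. \tag{2}$$

Next suppose that $x\notin G\cup R\cup H$ and $a(x\mid\omega)\le1/2$. The other $q-1$ sets contain $x$ with total probability less than $1/4$. Hence $\Pr[x\in X\mid\omega]\le3/4$, and

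$$\Pr[x\in Q\mid\omega]\le(3/4)^{r-1}\Pr[x\in X\mid\omega]. \tag{3}$$

We have $|X\setminus R|\le q\sigma+k\le2q\sigma$ and $(3/4)^{r-1}\le2^{-\ell}\le k/(2q^2\sigma)$. Summing (2) and (3) over $x$ gives

$$\mathbb E\,|Q\setminus(G\cup R\cup H\cup H')|\le16k/q+k/q.$$

By the definition of $H$,

$$\mathbb E\,|(G'\cap H')\setminus(R\cup H)|\le|H'|/(4q)\le k/q.$$

Since $G'\subseteq Q$, we obtain $\mathbb E\,|G'\setminus(G\cup R\cup H)|\le18k/q$. Exchangeability completes the proof. □

***3.2.2. Computing the classes.*** Lemma 2 concerns a typical set under one distribution, and its exceptional set $H$ depends on that distribution. We need a single exceptional set that works for every member of a family.

**Lemma 3** (Classification). *Assume (1). Given a union $R$ and a list $\mathcal G$ of unions with $|G\setminus R|\le\sigma$ for all $G\in\mathcal G$, we can compute a union $R^+\supseteq R$ and a sublist $\mathcal N\subseteq\mathcal G$ such that:*

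1. $|R^+\setminus R|\le27\,\ell\,(q\sigma)^2/k$;
2. $|\mathcal N|\le\Lambda:=4\exp(8\ell\mu/q)$;
3. *every $G\in\mathcal G$ has a $G'\in\mathcal N$ with $\operatorname{dist}_{R^+}(G,G')\le301k/q$.*

**Algorithm.** Let $T=\lceil8q^2\sigma/k\rceil\le9q^2\sigma/k$. Give every point outside $R$ weight zero. For $i=1,\dots,T$ do the following.

- Let $D_i$ be the set of points of weight at least 1.
- Greedily choose a maximal sublist $\mathcal P_i\subseteq\mathcal G$ whose members have pairwise $\operatorname{dist}_{R\cup D_i}$ greater than $300k/q$.
- If $|\mathcal P_i|\le\Lambda$, stop with $\mathcal N=\mathcal P_i$ and $D=D_i$.
- Otherwise, increase the weight of each $x\notin R$ by the fraction of members of $\mathcal P_i$ that contain $x$.

If no round stops, fail. Otherwise start with $R^+=R$. While $|D\setminus R^+|>k/q$, add to $R^+$ a member of $\mathcal G$ containing the most points of $D\setminus R^+$.

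**Proof:** Suppose first that (A) holds and no round stops. Let $\omega=(i,G)$, where $i$ is uniform in $\{1,\dots,T\}$ and $G$ is uniform in $\mathcal P_i$. Define $H$ as in Lemma 2. Then $|H|\le4q\sigma$.

A point receives total weight less than 2 in the rounds in which it is outside $D_i$. Consequently

$$\mathbb E\,|(G\cap H)\setminus D_i|\le2|H|/T\le k/q.$$

For a pair $\omega=(i,G)$ and $\omega'=(i',G')$, consider the event

$$\operatorname{dist}_{R\cup H}(G,G')\le144k/q\quad\text{and}\quad|(G'\cap H)\setminus D_{i'}|\le4k/q. \tag{4}$$

Under the coupling of Lemma 2, Markov's inequality shows that (4) has probability at least $1/2$.

Now fix ω and $i'$. If two members of $\mathcal P_{i'}$ both satisfied (4), their distance outside $R\cup D_{i'}$ would be at most $288k/q+8k/q<300k/q$. So at most one member does. For independent ω and $\omega'$, the event (4) therefore has probability less than $1/\Lambda$.

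Applying data processing to the indicator of (4), we get

$$I(\omega;\omega')>\tfrac12\ln\Lambda-\ln2=4\ell\mu/q.$$

This contradicts Lemma 2. Thus the procedure does not fail under (A).

Suppose now that a round stops. Property 2 is immediate. The total weight is at most $T\sigma$, so $|D|\le T\sigma$. Every point of $D$ has collected weight at least 1 in fewer than $T$ rounds. By averaging, for every $D'\subseteq D$ some member of $\mathcal G$ contains at least $|D'|/T$ points of $D'$.

Since $T\sigma q/k\le9(q^2\sigma/k)^2\le e^{3\ell}$, at most $3\ell T$ additions reduce $|D\setminus R^+|$ to at most $k/q$. They add at most $3\ell T\sigma$ points to $R$, which gives property 1. Property 3 follows from the maximality of $\mathcal P_i$ and $|D\setminus R^+|\le k/q$. □

*Time complexity.* The time is polynomial in $m$, $|\mathcal G|$ and $T$. In every call below, $\ell=O(\lambda)$ and $T$ is polynomial in $\mu$ and $1/\delta\le m$.

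### 3.3. Compressing a list

It is easy to replace a list by at most $N$ nearby sets. We need replacements that *contain* the original sets, so that no constraint of a unit is lost. We obtain them by repeatedly halving the uncovered part.

**Lemma 4** (Compression). *There is $\kappa=O(\lambda^4k)$ with the following property. Given a list $\mathcal Y$ of unions, each of size less than $b-2\kappa$, we can compute a list $\operatorname{Compress}(\mathcal Y)$ of $e^{O(\mu)}$ unions that covers each member of $\mathcal Y$ with slack κ. The bound on its length is independent of $|\mathcal Y|$.*

**Proof:** Choose a maximal sublist of $\mathcal Y$ with pairwise symmetric differences greater than $2k$, and call its members centers. Two sets with the same container differ in at most $2k$ points. So we fail if there are more than $N$ centers. Otherwise assign each $Y\in\mathcal Y$ to a center within distance $2k$.

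We maintain a partition of $\mathcal Y$ into nonempty groups. A group $\mathcal G$ at level $j$ has a *base* $R$, which is a union satisfying

$$|Y\setminus R|\le\sigma_j:=2k/2^j\qquad\text{for all }Y\in\mathcal G.$$

At level 0 the bases are the centers. Let $J=\lceil\log_2(2\mu)\rceil\le\lambda+1$.

At level $j<J$, apply Lemma 3 to each group with $\sigma=\sigma_j$ and $q=q_j=301\lambda2^j$. Here $q_j\sigma_j=602\lambda k$ and $\ell=O(\lambda)$. Split the group according to the member $G'\in\mathcal N$ supplied by property 3, and give that part the base $R^+\cup G'$. Each $Y$ in the part has at most $301k/q_j\le\sigma_{j+1}$ points outside its new base. The base has grown by $O(\lambda^3k)$ points.

At level $J$ we have $\sigma_J\le k/\mu$. For each group, output the union of its base and all its members. By Lemma 1 this adds at most $6k$ points to the base. If it adds more, fail.

A center has at most $2k$ points outside each set assigned to it, and the total growth afterwards is $O(\lambda^4k)$. Choose $\kappa\ge602\lambda k$ to bound their sum. Every base then has size less than $b-\kappa$, so the size conditions of Lemmas 1 and 3 hold in all calls.

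The number of sets output is at most

$$N\prod_{j<J}4\exp\bigl(O(\lambda\mu/q_j)\bigr)=N\,4^J\exp\Bigl(O(\mu)\sum_{j<J}2^{-j}\Bigr)=e^{O(\mu)}.\qquad\square$$

*Time complexity.* There are at most $J|\mathcal Y|$ calls to Lemma 3, so the time is polynomial in $m$, $|\mathcal Y|$ and μ.

### 3.4. Growing a summary

Put $s=\varepsilon m/5$ and $b_0=b-3s$. For $C$ large enough, $s\ge\kappa\ge k$.

**Lemma 5** (Growth). *In time $e^{O(\mu)}$ we can compute a list of $e^{O(\mu)}$ unions that covers every union of size less than $b_0$ with slack $s$.*

We give one algorithm for each term in the minimum defining ε, and use the one that belongs to the smaller term. They share two rules.

- Any set of size at least $b_0+s$ is discarded as soon as it enters a list. Hence the size condition of Lemma 4 always holds.
- Every remaining set $R$ is *tested*. For each integer $\sigma\ge0$ with $|R|+\mu\sigma<b$, we check that the generators with at most σ points outside $R$ together have at most $3(\mu\sigma+k)$ points outside $R$. If not, we fail, as Lemma 1 permits.

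The *σ-completion* of $R$ is obtained by adding every generator that has at most σ points outside $R$.

For the analysis, fix a union $Y$ with $|Y|<b_0$. Call $R$ *σ-close* if every generator $Z\subseteq Y$ satisfies $|Z\setminus R|\le\sigma$. Supersets of a σ-close set are σ-close, and its σ-completion contains $Y$.

We will follow an increasing sequence of sets through the lists and bound their *excess* $|R\setminus Y|$. A set with excess at most $s$ is never discarded. It thus suffices to reach a set containing $Y$ while keeping the excess at most $s$.

***3.4.1. One constraint at a time.*** Start with the list $\{\emptyset\}$. Repeat the following $6\mu\lambda$ times: replace the list $\mathcal L$ by

$$\operatorname{Compress}\bigl(\{R\cup Z:\ R\in\mathcal L,\ Z\text{ a generator or }\emptyset\}\bigr).$$

Output the $(k/\mu)$-completions of the sets in the last list.

**Proof of Lemma 5 when $\delta\mu\le\delta^{1/3}$:** Let $R$ be the followed set, let $w=|Y\setminus R|$, and let σ be the largest value of $|Z\setminus R|$ over generators $Z\subseteq Y$ (zero if there are none). If $\sigma\le k/\mu$, add ∅. Otherwise add a generator attaining σ. Then pass to a covering set in the compressed list.

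We claim that $w\le6\mu\sigma$ whenever $\sigma>k/\mu$. This is clear if $w\le\mu\sigma$. Otherwise $|R|+\mu\sigma<|R\cup Y|<b$, and the test gives $w\le3(\mu\sigma+k)\le6\mu\sigma$.

So until $R$ is $(k/\mu)$-close, each step multiplies $w$ by at most $1-1/(6\mu)$. Since $me^{-\lambda}\le k/\mu$, the followed set is $(k/\mu)$-close after $6\mu\lambda$ steps. Its completion contains $Y$.

Only compression and completion create excess. The total is at most $6\mu\lambda\kappa+6k=O(\lambda^5\mu\delta m)$, which is at most $s$ for large $C$. □

*Time complexity.* Each list has length $e^{O(\mu)}$ both before and after compression, and there are $6\mu\lambda$ steps.

***3.4.2. Many constraints at a time.*** The factor μ above comes from compressing after every constraint. Lemma 3 leaves so few types of weak constraints that we can try many of them together before compressing.

Let $A=\lceil1204\,\lambda\,\delta^{-1/3}\rceil$. Start with $\mathcal L=\{\emptyset\}$ and $\sigma=m$. While $\sigma>Ak/\mu$, carry out the following *stage*.

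1. For each $R\in\mathcal L$, let $\mathcal G$ consist of the generators with at most σ points outside $R$.
   - If $\sigma\ge Ak/\lambda$, put $R^+=R$, $\mathcal N=\mathcal G$ and $\beta=1$.
   - Otherwise put $q=\lceil Ak/\sigma\rceil$ and $\beta=\lfloor q/\lambda\rfloor$, and obtain $R^+$ and $\mathcal N$ from Lemma 3.
2. Separately for each $R$, put $\mathcal K_0=\{R^+\}$. For $i=0,\dots,m$ compute
$$\mathcal K_{i+1}=\operatorname{Compress}\bigl(\{K\cup G_1\cup\dots\cup G_\beta:\ K\in\mathcal K_i,\ G_1,\dots,G_\beta\in\mathcal N\cup\{\emptyset\}\}\bigr).$$
3. Pool the lists $\mathcal K_i$ over all $i$ and $R$. Replace $\mathcal L$ by the compression of the pool, and halve σ.

At the end, output the $(Ak/\mu)$-completions of the members of $\mathcal L$.

**Proof of Lemma 5 when $\delta^{1/3}<\delta\mu$:** There are at most λ stages. In a call to Lemma 3 we have

$$\lambda<q\le\mu,\qquad Ak\le q\sigma\le2Ak,\qquad\ell=O(\lambda).$$

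For large $C$ we have $Ak\le s$, so condition (1) holds. In both cases of step 1,

$$|R^+\setminus R|=O(\lambda A^2k),\qquad\beta\sigma\ge\frac{Ak}{2\lambda}, \tag{5}$$

and every $Z\in\mathcal G$ has a representative $G\in\mathcal N$ with

$$\operatorname{dist}_{R^+}(Z,G)\le301\sigma/A\le\sigma/4. \tag{6}$$

We show that each stage begins with a σ-close followed set $R\in\mathcal L$. This holds at first because $\sigma=m$. Given such an $R$, every generator inside $Y$ belongs to $\mathcal G$.

Start with $K=R^+$. As long as some generator $Z\subseteq Y$ has $|Z\setminus K|>\sigma/2$, add its representative to $K$. Since $K\supseteq R^+$, inequality (6) shows that this addition

- gains more than $\sigma/4$ new points of $Y$, and
- adds at most $301\sigma/A$ points outside $Y$.

After each batch of β additions, pass to a covering set in the next list $\mathcal K_{i+1}$. The last batch may be padded with ∅. Each addition gains a point, so the process ends within $m$ batches. The resulting set is $(\sigma/2)$-close, and so is the set that covers it in step 3.

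After the last stage the followed set is $(Ak/\mu)$-close, and its completion contains $Y$. It remains to add up the excess. Over all stages together, at most $m$ points of $Y$ are gained.

- *Passing from $R$ to $R^+$.* By (5), this costs $O(\lambda^2A^2k)=O(\lambda^4\delta^{1/3}m)$ in total.
- *Using representatives.* This costs at most $1204/A$ per point gained, hence at most $\delta^{1/3}m$.
- *Compressing.* By (5), a full batch gains at least $Ak/(8\lambda)$ points. Each stage also has at most one incomplete batch and one compression in step 3. The cost is at most
$$\kappa\left(\frac{8\lambda m}{Ak}+2\lambda\right)=O(\lambda^4\delta^{1/3}m+\lambda^5\delta m).$$
- *Completing.* By the test, this costs at most $3(A+1)k=O(\lambda\delta^{2/3}m)$.

The sum is $O(\lambda^5\delta^{1/3}m)$, which is at most $s$ for large $C$. □

*Time complexity.* In the first case of step 1 there are $|\mathcal G|+1=e^{O(\mu)}$ possible batches. In the second case there are at most

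$$(|\mathcal N|+1)^\beta\le\bigl(5e^{O(\lambda\mu/q)}\bigr)^{q/\lambda}=e^{O(\mu)},$$

because $q\le\mu$. Compression returns every list to the length bound of Lemma 4, so the exponents do not accumulate. The total time is $e^{O(\mu)}$. This completes the proof of Lemma 5.

### 3.5. Selecting a short summary

The list of Lemma 5 covers the unknown containers as well as the dense units. This lets it serve as both the universe and the supply of sets in a set cover problem.

**Proof of Theorem 1:** Let $b_1=(1-\tau)m$, so that $b=b_1+5s$ and $b_0=b_1+2s$. Compute the list $\mathcal L$ of Lemma 5. Let $\mathcal L_1$ consist of its members of size less than $b_1+s$. Every union of size less than $b_1$ is covered with slack $s$ by a member of $\mathcal L_1$.

Suppose that (A) holds. Replace each container by the union of the generators inside it. This preserves (A). The container of any $R\in\mathcal L_1$ is now a union of size less than $b_1+s+k\le b_0$, so some member of $\mathcal L$ covers it with slack $s$. Choosing one such member per container, we find at most $N$ members of $\mathcal L$ that cover all of $\mathcal L_1$ with slack $s+k$.

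Run the greedy algorithm on this explicit set cover instance. If a cover of size $N$ exists, it uses at most $N(1+\ln|\mathcal L_1|)=O(N\mu)$ sets (Johnson, 1974; Lovász, 1975). Fail if it uses more.

Every union of size less than $b_1$ is covered by a selected set with slack $2s+k\le\varepsilon m$. Every selected set $R$ has size less than $b_1+2s+k\le b\le m$. So $u(R)$ is defined and is $(\tau-\varepsilon)$-dense. By Section 3.1, these units form a $(\tau,\varepsilon)$-summary.

A failure at any point disproves (A), and therefore rules out a $(\tau-\varepsilon,\delta)$-summary with at most $N$ units. The running time is $e^{O(\mu)}=(Nmd)^{O(1)}$. □

## 4. Consequences

### 4.1. Clusters

The representatives are units, and connected clusters are recovered from them as follows.

**Corollary 1.** *Let $\mathcal F$ be a summary output under Theorem 1.*

1. *Every subspace containing a cluster at threshold τ is contained in the subspace of a member of $\mathcal F$. In particular, $\mathcal F$ has a $(\tau-\varepsilon)$-dense unit whose dimensionality is at least that of every τ-dense unit.*
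2. *For every cluster at threshold τ, in any subspace, there is a disjunction of fewer than $1/\tau$ members of $\mathcal F$ that selects no point outside the cluster and at least a $1-\varepsilon/\tau$ fraction of the points inside it.*

**Proof:** The first statement follows from the definition of a summary. For the second, the units of a cluster are disjoint and each holds more than $\tau m$ points, so there are fewer than $1/\tau$ of them. Replace each by its representative. The representative lies inside the unit and misses at most $\varepsilon m$ of its points. □

### 4.2. Itemsets and boxes

After the translation in Section 3.1, the proof uses only that there are at most $e^\mu$ generators.

*Frequent itemsets.* For a database of $m$ transactions over $d$ items, let the generator of an item be the set of transactions that lack it. Theorem 1 then holds with itemsets in place of units and subsets in place of projections.

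*Boxes without a grid.* Take as generators the sets of points violating a constraint $x_j\ge a$ or $x_j\le a$, where $a$ is the $j$th coordinate of a data point. There are at most $2md\le e^\mu$ of them. Represent a union $R\ne V$ by the bounding box of $V\setminus R$.

Theorem 1 then holds for summaries of all axis-parallel boxes, with the same hypotheses on δ and ε. Every box holding more than $\tau m$ points contains a reported box that misses at most $\varepsilon m$ of them. In this form no grid resolution has to be chosen.

## 5. Conclusions

If the dense units of a data set admit a short and sufficiently accurate summary, then a nearly as short, less accurate summary can be found in polynomial time. Neither the dimensionality of the clusters nor the number of dense, closed or maximal units enters the bound.

The result is asymptotic. Its constants are large, we report no experiments, and it says nothing when δ is so large that $\varepsilon>\tau$. We have not proved that the increase in error is necessary. The main remaining question is whether error $O(\delta)$, or any error that depends on δ alone and tends to zero with it, can be achieved in polynomial time.
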